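\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ds}{\Delta_{\mathrm{stat}}}
\newcommand{\Dc}{\Delta_{\mathrm{ctmc}}}
\newcommand{\Dd}{\Delta_{\mathrm{dyn}}}
\allowdisplaybreaks

\begin{document}

\title{How Much Can Time-Varying Topologies\\ Reduce the Age of Gossip?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates uniformly at random to $n$ nodes. The nodes push them to one another over the edges of a graph $G$, each with the same constant budget on its instantaneous Poisson rate. We determine how far a time-varying topology can lower the average version age below that of the best static choice of rates on $G$. If $G$ is undirected and some time-varying network has average age $a$, then a static network with at most $2n$ links has average age $O(a\log(2+\log n/\log a))$. This holds for any number of topologies and any switching law, even if a central controller that sees all ages does the switching. The gain is therefore $O(\log\log n)$, and it is bounded when the age is polynomial in $n$. For every $a$ between $\log n$ and a fixed power of $n$, the bound is attained on a tree by switching that follows a continuous time Markov chain (CTMC), with a number of states that depends on $n$. In particular, there are trees on which switching gives age $\Theta(\log n)$ while the best static network has age $\Theta(\log n\log\log n)$. On directed graphs, we show that the gain can be polynomial in $n$.
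\end{abstract}

\section{Introduction}

A wireless node can usually reach more neighbors than it can serve at once. It may divide its transmissions among them in fixed proportions, or it may change its neighbors over time. The second option appears much stronger. A node with $d$ neighbors and fixed equal rates delays a packet by about $d$ time units, and these delays add up along a route. A coordinated sequence of topologies can activate each link just as fresh information arrives. Coordination is costly, so we would like to know how much freshness it can buy.

We measure freshness by the version age of information, a variant of the age of information \cite{kaul} that counts how many versions a node lags behind the source. Yates \cite{yates} proved that it is $\Theta(\log n)$ in the fully connected network. Rings and grids were studied in \cite{buyukates,tradeoff}. Maranzatto and Michelen \cite{mm} identified the age in a static network with a first passage time, and found its order on all bounded-degree graphs with uniform rates.

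Srivastava, Maranzatto and Ulukus \cite{source} introduced gossip networks whose topology follows a CTMC. They showed that a fixed chain with a fully connected state retains logarithmic age, and they named the design of adaptive protocols as a motivation. In \cite{dynamic}, they compare a network that switches between two arbitrary topologies with those two topologies held fixed. With $K$ topologies, switching gains at most a factor $K$ over the best static network (see Section~\ref{sec:model}). Thus, any gain in the scaling must come from a growing number of topologies, a regime that these works do not cover.

Results in related models do not suggest a common answer. In single-hop networks, stationary randomized policies are typically within a constant of optimal \cite{kadota,tripathi}. On a line where only one link may be active at a time, they lose a factor of order $n$ \cite{tripathi}. If gossiping nodes may pool their rates, an age-aware scheme has age $O(1)$ on the complete graph \cite{mitra}. The closest work on general graphs is that of Chen, An, Niaparast, Ravi and Rudenko \cite{chen}, in the deterministic telephone model. They show that the optimal average age is within a tight factor $\Theta(\log n)$ of the optimal one-shot average broadcast time, and that locally periodic schedules are within a constant of optimal on trees. Their schedules are time-varying.

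In this work, we settle the question for undirected graphs under the per-node rate budget of \cite{source}. Define
\begin{align}
g_n(a)=\log\Big(2+\frac{\log n}{\log a}\Big).
\end{align}
Theorem~\ref{thm:upper} shows that any time-varying network with average version age $a$ can be replaced by a static network on the same undirected graph with average version age $O(a\,g_n(a))$. There is no assumption on the degrees or on the switching. As a by-product, an explicit graph parameter gives the optimal age up to this factor. Theorem~\ref{thm:tight} shows that the factor is optimal for $\log n\le a\le n^{c}$, already for trees and for CTMC switching that never observes the ages. Above this range, the factor is a constant. Theorem~\ref{thm:directed} shows that two-way links are necessary, since on a directed graph CTMC switching can change the exponent of the age.

\section{System Model}\label{sec:model}

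The network has a source, labeled $0$, and nodes $\mathcal N=\{1,\ldots,n\}$. The version at the source is a Poisson process $N_0$ of rate $\lambda_e$. The source transmits at the rings of a Poisson clock of rate $\lambda_s$, each time to an independent uniform node. Every node has a Poisson clock of rate $\lambda$, and we choose the time unit so that $\lambda=1$. All these processes are independent. A recipient keeps the newer of its own version and the one it receives. All versions are $0$ at time $0$. If node $v$ holds version $N_v(y)$ at time $y$, its version age is $X_v(y)=N_0(y)-N_v(y)$.

A graph $G$ on $\mathcal N$ lists the links that may be used. It is undirected except in Section~\ref{sec:directed}. At each ring of a node's clock, a \emph{policy} either sends the node's version to one neighbor in $G$ or does nothing. The decision may depend on the entire past of the system and on independent randomness. The average version age of a policy is
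\begin{align}
\Delta=\liminf_{T\to\infty}\frac{1}{nT}\sum_{v\in\mathcal N}\int_0^T\E[X_v(y)]\,dy .
\end{align}
In a \emph{static} network, $i$ picks $j$ with a fixed probability $\lambda_{ij}$, where $\sum_j\lambda_{ij}\le1$. The links are then independent Poisson processes. In a \emph{CTMC} network, as in \cite{source}, the rates are $\lambda^{(k)}_{ij}$ while an independent, stationary, irreducible finite CTMC is in state $k$. In both classes, spending unused rate cannot increase any age. Let $\Ds(G)$, $\Dc(G)$ and $\Dd(G)$ be the infima of $\Delta$ over static networks, CTMC networks and all policies. Then
\begin{align}
\Dd(G)\le\Dc(G)\le\Ds(G).
\end{align}
Logarithms are natural unless a base is shown. Implied constants depend only on $\lambda_e$ and $\lambda_s$, and $n$ is sufficiently large.

Say that $v$ \emph{hears from time $x$ by time $y$} if a chain of transmissions at increasing times in $[x,y]$ leads from the source to $v$. Let $A_v(y)$ be $y$ minus the largest such $x$, with $A_v(y)=y$ if there is none. Let $\tau_v(x)$ be the least $s$ such that $v$ hears from $x$ by $x+s$. We have
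\begin{align}
X_v(y)=N_0(y)-N_0(y-A_v(y)),
\end{align}
so $\E[X_v(y)]=\lambda_e\E[A_v(y)]$ for policies that are independent of $N_0$.

We use the following result \cite[Thm.~2]{mm}. In a static network, give each link an independent exponential length whose rate is the rate of the link; the links from the source have rate $\lambda_s/n$. Let $Y_v$ be the distance from the source to $v$. Then $A_v(y)$ has the law of $\min\{y,Y_v\}$. Hence, for a static network,
\begin{align}\label{eq:fpp}
\Delta=\frac{\lambda_e}{n}\sum_v\E[Y_v].
\end{align}
For example, the static rates $\sum_k\lambda^{(k)}_{ij}$ dominate a CTMC network with $K$ states, and dividing them by $K$ multiplies $Y_v$ by at most $K$. This gives the factor $K$ mentioned in the introduction.

\begin{lemma}\label{lem:basic}
Every policy satisfies the following.
\begin{enumerate}
\item[(a)] $\E[A_v(y)]\le\min\{n/\lambda_s,\ 2(\E[X_v(y)]+1)/\lambda_e\}$.
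\item[(b)] $\int_0^T\E[A_v(y)]\,dy\le\int_0^T\E[\tau_v(x)]\,dx$.
\item[(c)] $\Delta=\Omega(\log n)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The first bound comes from direct updates. For the second, put $Z(s)=\lambda_es/2-N_0(y)+N_0(y-s)$ for $0\le s\le y$. Since $1/2\le1-1/e$, the process $e^{Z(s)}$ is a supermartingale. Thus $\Prob[\sup Z\ge z]\le e^{-z}$ and $\E[\sup Z]\le1$. Finally, $\lambda_eA_v(y)/2-X_v(y)\le\sup Z$.

(b) For $s<y$, we have $A_v(y)>s$ exactly when $\tau_v(y-s)>s$. Integrate over $s$ and $y$.

(c) The number of nodes that have heard from time $x$ grows at rate at most $\lambda_s$ plus its current value. Its mean at time $x+s$ is therefore at most $\lambda_se^s$. Taking $s=\log(n/(2\lambda_s))$ gives $\sum_v\E[A_v(y)]\ge ns/2$ for $y\ge s$. Now apply (a).
\end{IEEEproof}

\section{Effect of Time Variation on Undirected Graphs}\label{sec:upper}

We first describe the static networks that we use. Let $B(v,j)$ be the ball of radius $j$ around $v$ in $G$. Following \cite{mm}, up to a factor of two, define
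\begin{align}
\rho(v)=\min\{j\in\mathbb N:\ j\,|B(v,j)|\ge n/2\}.
\end{align}
Scan the nodes in order of increasing $\rho$, with ties broken in a fixed way. Call $v$ a \emph{center} if $B(v,\rho(v))$ is disjoint from the ball $B(c,\rho(c))$ of every earlier center $c$. As in the Vitali covering argument, every node $v$ then has a center $c$ with
\begin{align}\label{eq:center}
\rho(c)\le\rho(v),\qquad \mathrm{dist}(v,c)\le2\rho(v).
\end{align}
Consider spanning forests $F$ of $G$ in which every tree is rooted at a center. Write $n_u$ for the size of the subtree of $u$, and $\mathrm{ch}(u)$ for its children. Define
\begin{align}
\Psi(G)=\min_F\frac1n\Big[\sum_{c\text{ root}}n_c\,\rho(c)+\sum_u\Big(\sum_{w\in\mathrm{ch}(u)}\!\sqrt{n_w}\Big)^{2}\Big].
\end{align}

\begin{theorem}\label{thm:upper}
Let $G$ be undirected. There is a static network on $G$ with at most $2n$ directed links and average version age $O(\Psi(G))$. If any policy on $G$ has average version age $a$, then $\Psi(G)=O(a\,g_n(a))$. Consequently,
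\begin{align}
\frac{\Ds(G)}{\Dd(G)}=O\big(g_n(\Dd(G))\big)=O(\log\log n).
\end{align}
\end{theorem}

In particular, if $\Dd(G)\ge n^{\epsilon}$ for a fixed $\epsilon>0$, then $\Dd$, $\Dc$, $\Ds$ and $\Psi$ all have the same order, with constants that also depend on $\epsilon$.

The proof uses four lemmas. A \emph{weighting} $r$ gives a nonnegative weight to each direction of each edge of $G$. Its \emph{budget} is the largest total weight leaving a node. The \emph{cost} $d_r(v)$ is the minimum of $\rho(c)+\sum_{e\in P}1/r(e)$ over centers $c$ and paths $P$ from $c$ to $v$.

\begin{lemma}\label{lem:forest}
There is a static network with at most $2n$ directed links and $\Delta=O(\Psi(G))$. If $r$ has budget at most $b$, where $b\ge1$, then $\Psi(G)\le\frac bn\sum_vd_r(v)$.
\end{lemma}

\begin{IEEEproof}
In the ball of each center, every other node sends at rate $1/2$ to a neighbor that is closer to the center. In an optimal forest, each node splits a further rate $1/2$ among its children $w$ in proportion to $\sqrt{n_w}$. This is the usual square-root rule.

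Let $v$ have root $c$. The ball of $c$ receives an update in mean time at most $2\rho(c)/\lambda_s$, and passes it to $c$ in mean time at most $2\rho(c)$. The update then descends to $v$, with mean delay $1/\lambda_{uw}$ on the link $(u,w)$. Since $\sum_{w\in\mathrm{ch}(u)}n_w/\lambda_{uw}\le2(\sum_{w\in\mathrm{ch}(u)}\sqrt{n_w})^2$, we obtain $\sum_v\E[\tau_v(x)]=O(n\Psi(G))$. Apply Lemma~\ref{lem:basic}(b).

For the second claim, we may assume that all costs are finite. Take a shortest-path forest for $d_r$. In it, $\sum_vd_r(v)=\sum_{c\text{ root}}n_c\rho(c)+\sum_{(u,w)}n_w/r(u,w)$. By the Cauchy--Schwarz inequality, $(\sum_w\sqrt{n_w})^2\le b\sum_wn_w/r(u,w)$ for each $u$, where $w$ ranges over $\mathrm{ch}(u)$.
\end{IEEEproof}

Call a rooted tree \emph{$t$-schedulable} if the children of each vertex can be given distinct positive integer labels so that the labels on every downward path sum to at most $t$. This says that a telephone broadcast takes at most $t$ rounds. The next lemma converts such a schedule into weights. It uses the heavy-light counting argument of \cite{sleator}.

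\begin{lemma}\label{lem:tree}
Let $t\ge\log n$. A $t$-schedulable tree with at most $n$ vertices has weights on its downward edges with budget $O(g_n(t))$ and with $\sum_e1/r(e)\le7t$ on every downward path.
\end{lemma}

\begin{IEEEproof}
Put $h=\max\{1,\log n/\log t\}$ and $M=\max\{4,t/h^2\}$. Rank the children of each vertex by decreasing subtree size. Give the edge to a child of rank $k$ and label $i$ the weight
\begin{align}
\frac1{k^2}+\frac1{i+M}.
\end{align}
The budget is at most $2+\log(1+t/M)\le2+\log(1+h^2)$.

If $k=1$, then $1/r(e)\le i$. If $k\ge2$, then
\begin{align}
\frac1{r(e)}\le i+\min\{k^2,M\}\le i+\frac{2M\log k}{\log M},
\end{align}
because $x/\log x$ increases for $x\ge4$. The ranks along a path have product at most $n$. Hence the path sum is at most $t+2M\log n/\log M$. If $M=4$, the last term is at most $6t$. Otherwise $t=Mh^2$, so $\log t\le2h\log M$ and $\log n\le2h^2\log M$. The last term is then at most $4t$.
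\end{IEEEproof}

We now extract schedulable trees from a policy. Fix an integer $t_0\ge\log n$, and let $\beta=1/(32\max\{1,\lambda_s\})$. The \emph{scales} are $t_0,2t_0,4t_0,\ldots,t_{\max}$, where $t_{\max}$ is the first one that is at least $64n/(\beta\lambda_s)$. There are $O(\log n)$ scales. Let $T$ be a multiple of $\beta t_{\max}$, and put
\begin{align}
a_v=\frac1T\int_0^T\E[A_v(y)]\,dy\le\frac n{\lambda_s}.
\end{align}
Cut $[0,T)$ into consecutive intervals of length $\beta t$, called the \emph{windows of scale $t$}. Windows of different scales are nested or disjoint.

At the start of a window $I$ of scale $t$, declare only the source informed. A node becomes informed when it first receives a transmission in $I$ from an informed vertex, which becomes its parent. It gets label $i$ if this was the $i$th ring of the parent's clock since the parent was informed. Let $\mathcal T_I$ consist of the source and the informed nodes whose label sum from the source is at most $t$. This tree is $t$-schedulable, so its depth and its out-degrees are at most $t$. We identify its edges with the transmissions that created them.

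\begin{lemma}\label{lem:window}
Let $t\ge64a_v/\beta$ be a scale, and let $I$ be an independent uniform window of scale $t$. Then $\Prob[v\notin\mathcal T_I]\le1/16$ and $\rho(v)\le t$.
\end{lemma}

\begin{IEEEproof}
If $v$ is not informed in $I$, the average of $A_v$ over $I$ is at least $\beta t/2$. By Markov's inequality, this has probability at most $2a_v/(\beta t)\le1/32$.

Fix positive integers $i_1,\ldots,i_j$ with sum $t$. From the start of $I$, wait for $i_1$ rings of the source, move to the recipient, wait for $i_2$ rings of its clock, and so on. Abandon the attempt if a required recipient does not exist. Given the past, each of the $t$ waits is exponential with rate at most $\max\{1,\lambda_s\}$. They all end within $I$ with probability at most $(t/32)^t/t!\le(e/32)^t$. If an informed node has label sum above $t$, then truncating its label sequence gives a successful attempt. There are $2^{t-1}$ sequences, so this has probability at most $(e/16)^t\le1/32$. This proves the first claim.

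If $v\in\mathcal T_I$, one of the first $t$ transmissions of the source after the start of $I$ goes to $B(v,t)$. Hence $t|B(v,t)|/n\ge15/16$, and $\rho(v)\le t$.
\end{IEEEproof}

Nodes of different ages need trees of different scales. Superposing one tree for each scale would multiply the budget by $\log n$. This is the loss in the reduction of \cite{chen}. We avoid it by using the trees of smaller windows \emph{backward}. Once a node downstream of a transmission has been served, the recipient of that transmission can be reached from below. As a result, each transmission of the policy is charged at only a constant expected number of scales.

\begin{lemma}\label{lem:key}
If $T$ is large enough, there is a random weighting $r$, whose budget is always $O(g_n(t_0))$, such that
\begin{align}
\Prob[d_r(v)\le C(a_v+t_0)]\ge1/2\quad\text{for every }v,
\end{align}
where $C$ depends only on $\lambda_s$.
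\end{lemma}

\begin{IEEEproof}
Sample one run of the policy on $[0,T)$. This determines all the trees $\mathcal T_I$. Call an edge of $\mathcal T_I$ \emph{minor} if its head is not among the $t_0$ children of its tail with the largest subtrees. A downward path has at most $h=\log n/\log t_0$ minor edges. Put $\kappa=\lceil\log_2(32(1+h))\rceil=O(g_n(t_0))$. All ties are broken by a fixed rule.

\emph{Construction.} We maintain a set $W\subseteq\mathcal N$ of served nodes and a \emph{load} $L_u$ for every $u\in\mathcal N\cup\{0\}$. Initially $W$ is empty, and all loads and weights are zero. There is one stage for each scale $t$, in increasing order.

The following notions are evaluated at the start of stage $t$. A vertex $u$ is \emph{saturated} if $L_u>3\kappa$. A node $v$ is \emph{open} in a window $I$ of scale $t$ if $v\in\mathcal T_I$ and no minor edge on its path from the source has a saturated tail. A node $v$ is a \emph{target} if $\rho(v)\le t$ and $v$ is open in at least half of the windows of scale $t$.

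Draw a uniform window $I$ of scale $t$, independently of everything so far, and perform three steps.
\begin{enumerate}
\item Add to $W$ all centers $c$ with $\rho(c)\le t$.
\item Form a directed graph $R_I$ by reversing all edges of $\mathcal T_J$, except those at the source, for all windows $J\subsetneq I$. Grow a breadth-first forest of depth at most $t$ from $W$ in $R_I$, and add its nodes to $W$.
\item For each target $v\notin W$ that is open in $I$, take the part of its path in $\mathcal T_I$ that starts at the last vertex in $W\cup\{0\}$. Call its first edge an \emph{entry edge}. For each distinct entry edge, add $1/t$ to the load of its tail. The remainders of these paths form disjoint subtrees of $\mathcal T_I$ outside $W$.

The head of an entry edge with tail $0$ is within distance $t$ of a target. By \eqref{eq:center} and step 1, it is within distance $3t$ of $W$. Join all such heads to $W$ by a breadth-first forest in $G$, pruned so that each leaf is one of these heads. Call this the \emph{feeding forest}. Finally, add the nodes of the feeding forest and of the subtrees to $W$.
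\end{enumerate}

In the forest of step 2 and in the feeding forest, add weight $1/t$ to every edge that leaves a root. Do the same for every entry edge whose tail is not the source. We claim that the trees hanging below these edges, and the remaining subtrees of step 3, are $4t$-schedulable. We add to each of them the weights of Lemma~\ref{lem:tree}.

The claim is clear for subtrees of $\mathcal T_I$. There are fewer than $2t/t_0$ windows $J\subsetneq I$, so $R_I$ has out-degrees below $2t/t_0$. Label children in step 2 by their rank in subtree size. At most $\log_2n$ labels on a path exceed $1$, so the label sum is at most $t+(2t/t_0)\log_2n\le4t$. The feeding forest has depth at most $3t$ and at most $t$ leaves. Labeling the children of each vertex consecutively gives sums of at most $3t+t$.

\emph{Cost.} The centers in step 1 have cost at most $t$. The forest of step 2, the feeding forest and the subtrees, taken in this order, each raise the largest cost of a served node by at most $t+28t$. Since the scales double, every node in $W$ after stage $t$ has cost $O(t)$.

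\emph{Budget.} A node $u$ receives outgoing weights from Lemma~\ref{lem:tree} only in the step in which it joins $W$, and then at most twice. These total $O(g_n(t_0))$. As a root in step 2, it receives at most $2/t_0$ per stage, which sums to $O(1)$. Its entry edges have total weight $L_u$. As a root of a feeding forest, it has no more children than the source has entry edges in that stage, so these weights total at most $L_0$. A load grows by at most $1$ per stage. Once its vertex is saturated, minor edges cannot be entry edges there, so it grows by at most $t_0/t$ in stage $t$. Thus all loads are at most $3\kappa+3$, and the budget is $O(g_n(t_0))$.

\emph{Saturation is rare.} Call the run \emph{regular} if every clock, including that of the source, rings at most $T/(2\beta)$ times. For large $T$, this has probability at least $31/32$. Fix a regular run and a vertex $u\in\mathcal N\cup\{0\}$.

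For a transmission $e$ of $u$, let $I_t(e)$ be the window of scale $t$ that contains it. Say that $e$ is \emph{exposed} at stage $t$ if it would be an entry edge, were $I_t(e)$ drawn. This is determined by the earlier draws. Each window is drawn with probability $\beta t/T$. Hence the conditional mean increase of $L_u$ in stage $t$ is $\beta/T$ times the number of exposed transmissions of $u$.

Suppose that $e$ is exposed at stage $t$. Then some target $v$ is the head of $e$ or lies below it in $\mathcal T_{I_t(e)}$. Fix such a $v$ before the draw. With conditional probability at least $1/2$, it is open in the window that is actually drawn, and so it belongs to $W$ after the stage. In that case, $e$ is never exposed again. Indeed, for $t'>t$, the graph $R_{I_{t'}(e)}$ contains a path of length at most $t$ from $v$ to the head of $e$. Step 2 would put this head in $W$, so $e$ could not be an entry edge.

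It follows that, given the draws before any stage, each transmission has at most two future exposures in expectation. The conditional mean of the whole future increase of $L_u$ is therefore at most $2(\beta/T)\cdot T/(2\beta)=1$. That increase exceeds $2$ with probability at most $1/2$. At the end of the stage in which $L_u$ first exceeds $3j$, it is at most $3j+1$. Induction on $j$ gives
\begin{align}\label{eq:sat}
\Prob[u\text{ is ever saturated}\mid\text{the run}]\le2^{-\kappa}.
\end{align}

\emph{Success.} Fix $v$, and let $t$ be the smallest scale with $t\ge64a_v/\beta$. Then $t=O(a_v+t_0)$, and $\rho(v)\le t$ by Lemma~\ref{lem:window}. Let $f$ be the fraction of windows of scale $t$ in which $v$ is not open at stage $t$. Given the run, the window $I$ is independent of the earlier draws, and it determines the at most $h$ tails of minor edges above $v$. Lemma~\ref{lem:window} and \eqref{eq:sat} give
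\begin{align}
\E[f]\le\frac1{16}+\frac1{32}+h\,2^{-\kappa}\le\frac18 .
\end{align}
Thus $v$ fails to be a target with probability at most $1/4$, and fails to be open in $I$ with probability at most $1/8$. Otherwise $v\in W$ after stage $t$, and its cost is $O(t)$.
\end{IEEEproof}

We can now combine the lemmas.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The first claim is in Lemma~\ref{lem:forest}. For the second, take $t_0=\lceil\max\{a,\log n\}\rceil$, which is $O(a)$ by Lemma~\ref{lem:basic}(c). By Lemma~\ref{lem:basic}(a), there are arbitrarily large $T$ with $\sum_va_v=O(na)$. We may round $T$ down to a multiple of $\beta t_{\max}$, since this at most doubles the time averages.

Let $r_1,r_2,\ldots$ be independent copies of the weighting in Lemma~\ref{lem:key}, and put $r=\sum_jr_j/j^2$. Its budget is $O(g_n(t_0))=O(g_n(a))$. If copy $j$ is the first that succeeds for $v$, then $d_r(v)\le Cj^2(a_v+t_0)$. Hence
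\begin{align}
\E[d_r(v)]\le C(a_v+t_0)\sum_{j\ge1}j^22^{1-j}=O(a_v+t_0).
\end{align}
Some outcome therefore has $\sum_vd_r(v)=O(na)$, and Lemma~\ref{lem:forest} gives $\Psi(G)=O(a\,g_n(a))$. The last claim follows by letting $a$ approach $\Dd(G)$.
\end{IEEEproof}

The theorem also applies when the variation is imposed by the environment.

\begin{corollary}\label{cor}
Suppose that an independent CTMC decides which edges of an undirected graph $G$ are available. Suppose that, from every state, each edge is available for an expected time of at least $\alpha>0$ during the next time unit. Then there are fixed link rates, used whenever the link is available, whose average version age is within a factor $O(\alpha^{-1}\log\log n)$ of that of every policy.
\end{corollary}

\begin{IEEEproof}
Use the rates of Lemma~\ref{lem:forest}. From any state, a link of rate $\mu\le1$ transmits in the next time unit with probability at least $\alpha\mu/2$. Its mean delay is thus at most $2/(\alpha\mu)$, and the proof of that lemma gives age $O(\Psi(G)/\alpha)$. Every policy that respects availability is a policy on $G$, so Theorem~\ref{thm:upper} applies to it.
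\end{IEEEproof}

For a fixed irreducible chain on $K$ undirected topologies, which is the constant-rate setting of \cite{source}, we take $G$ to be their union. Then $\alpha$ is a constant, and no state needs to be fully connected.

\section{Tightness Under CTMC Switching}\label{sec:tight}

In this section, we show that the factor $g_n(a)$ cannot be improved, even if the switching uses no feedback.

\begin{theorem}\label{thm:tight}
There is a constant $c>0$ such that, for all large $n$ and all $a$ with $\log n\le a\le n^c$, some tree $G$ on $n$ nodes satisfies
\begin{align}
\Dc(G)=O(a),\qquad\Ds(G)=\Omega(a\,g_n(a)).
\end{align}
\end{theorem}

Since $x\,g_n(x)$ increases for $x\ge5$, this matches Theorem~\ref{thm:upper}. For $a=\log n$, we obtain $\Dc(G)=\Theta(\log n)$ and $\Ds(G)=\Theta(\log n\log\log n)$.

We first define the tree. Put
\begin{align}
H=\Big\lfloor\frac{\log n}{8\log a}\Big\rfloor,\quad q=\lfloor\log_3H\rfloor,\quad D=\Big\lceil\frac a{qH}\Big\rceil .
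\end{align}
Taking $c$ small makes $H$ larger than any required constant. We have $q=\Theta(g_n(a))$ and $qH\le H\log a\le a$. Hence $a\le DqH\le2a$ and $D,H\le a$.

The \emph{skeleton} is a rooted tree of height $H$. Each of its nodes at depth less than $H$ has $D3^k$ children of \emph{type} $k$, for $0\le k<q$. Let $p_k=3^{-k}/\zeta$, where $\zeta\in[4/3,3/2]$ makes the sum equal to one. A random descent picks a type with probabilities $p_k$, and then a uniform child of that type. A given child of type $k$ is picked with probability
\begin{align}
\frac{9^{-k}}{D\zeta}\in\Big[\frac1{DH^2},\frac3{4D}\Big].
\end{align}
The example in \cite{chen} uses this inverse-square profile at a single vertex. Here it is repeated at every level.

Let $P(u)$ be the probability that the descent visits $u$. Then $P(u)\ge a^{-3H}\ge n^{-1/2}$, so the skeleton has at most $(H+1)\sqrt n$ nodes. Below each skeleton leaf $w$, attach a balanced binary tree with between $nP(w)/2$ and $2nP(w)$ nodes, so that there are $n$ nodes in all. The resulting tree $G$ has depth $O(\log n)$. The subtree of a skeleton node $u$ has at most $(2n+(H+1)\sqrt n)P(u)\le3nP(u)$ nodes.

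We need three lemmas.

\begin{lemma}\label{lem:static}
$\Ds(G)=\Omega(Dq^2H)$.
\end{lemma}

\begin{IEEEproof}
Fix static rates, and add $1/(DH)$ to the rate of every downward link of the skeleton. This can only decrease \eqref{eq:fpp}. A node has at most $DH/2$ skeleton children, so its rates now sum to at most $2$.

For a skeleton leaf $w$, let $u$ be its ancestor at depth $\lfloor H/2\rfloor$, and let $U_w$ be the random length of the path from $u$ to $w$. Then $\E[U_w]\le DH^2$ and $\E[U_w^2]\le2\E[U_w]^2$. The shortest link from the source into the subtree of $u$ has an independent exponential length $V$, with rate $\mu\le3\lambda_s(3/(4D))^{\lfloor H/2\rfloor}$. Thus $\mu\E[U_w]\le1/2$ for large $H$. Every $v$ below $w$ has $Y_v\ge\min\{U_w,V\}$, and so
\begin{align}
\E[Y_v]\ge\E[U_w]-\frac\mu2\E[U_w^2]\ge\frac12\E[U_w].
\end{align}
At an inner skeleton node, the square roots of the probabilities of the children sum to $q\sqrt{D/\zeta}$. By the Cauchy--Schwarz inequality, the next link of the random descent has mean length at least $Dq^2/(2\zeta)\ge Dq^2/3$. Hence $\sum_wP(w)\E[U_w]\ge Dq^2H/6$. At least $nP(w)/2$ nodes lie below $w$, and the lemma follows.
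\end{IEEEproof}

A timetable can serve a child of type $k$ in time $O(D3^k)$, provided that it knows when the packet arrives. However, a Poisson link can miss its slot, and the timetable cannot observe this. Making all misses unlikely would require slots of length of order $\log H$, which would cancel the gain. We keep the slots of constant length and use a recursive timetable that absorbs the misses. The lateness of the packet will follow the counter in the next lemma. Its analysis is modeled on the recursions of hierarchical fault tolerance \cite{gacs}, in which several errors at one level are needed to cause an error at the next.

\begin{lemma}\label{lem:counter}
Let all $k_i$ and $\xi_i$ be independent, with $\Prob[k_i=k]=p_k$ and $\Prob[\xi_i\ge j]=e^{-7j}$ for integers $j\ge0$. Define $x_0=0$ and
\begin{align}\label{eq:counter}
x_i=2^{k_i}\big(\lfloor x_{i-1}/2^{k_i}\rfloor+\xi_i\big).
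\end{align}
Then $\E\lfloor x_H/2^{q-1}\rfloor=O(1)$.
\end{lemma}

\begin{IEEEproof}
For $0\le k\le q-2$, a \emph{$k$-run} begins at the start or just after a step of type greater than $k$. It ends just before the next such step, and it may be empty. At its beginning, $x$ is a multiple of $2^{k+1}$. Let $Z_k$ be the increase of $\lfloor x/2^k\rfloor$ during the run. Its law does not depend on the initial multiple, and $\lfloor x/2^{k+1}\rfloor$ increases by $\lfloor Z_k/2\rfloor$.

A $k$-run consists of $M$ steps of type $k$ and $M+1$ runs of level $k-1$. Here $M$ is geometric on $\{0,1,\ldots\}$, with mean at most $p_k/p_{k+1}=3$. With $Z_{-1}=0$, we therefore have
\begin{align}
Z_k\overset{d}{=}\sum_{i=1}^M\xi_i+\sum_{i=0}^M\lfloor Z_{k-1}^{(i)}/2\rfloor,
\end{align}
where all variables on the right are independent.

We show by induction that $\E[9^{Z_k}]\le1.1$. Every integer $z\ge0$ satisfies $9^{\lfloor z/2\rfloor}-1\le(9^z-1)/10$. The hypothesis thus gives $\E[9^{\lfloor Z_{k-1}/2\rfloor}]\le1.01$. Also, $\E[9^{\xi_i}]=(1-e^{-7})/(1-9e^{-7})\le1.01$. With $\theta=1.01^2$,
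\begin{align}
\E[9^{Z_k}]\le\E[\theta^{M+1}]\le\frac\theta{1-3(\theta-1)}<1.1 .
\end{align}

The quantity $\lfloor x/2^{q-1}\rfloor$ never decreases. Its mean increase is at most $1$ at a step of type $q-1$, and at most $1$ over a complete $(q-2)$-run. The first $H$ steps contain $Hp_{q-1}\le9$ steps of type $q-1$ on average, and each of them starts a fresh run. Counting the initial run as well gives the bound $19$.
\end{IEEEproof}

\begin{lemma}\label{lem:ctmc}
Consider a policy on a directed or undirected graph $G$ whose rates are deterministic, periodic and piecewise constant, with finitely many pieces per period. Its average version age is at least $\Dc(G)$.
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the period. The long-term time average of $\E[A_v]$ equals $\E[A_v(0)]$ for the schedule run from time $-\infty$ with a uniform phase. Take the stationary CTMC on $\mathbb Z_K$ that moves from $k$ to $k+1$ at rate $K/\Pi$. In state $k$, use the rates that the schedule has at time $k\Pi/K$.

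Couple the two phases at time $0$ to within $\Pi/K$. By the law of large numbers, as $K\to\infty$ their difference tends to zero in probability, uniformly on any fixed interval $[-s,0]$. The time in this interval during which the rates differ also tends to zero. We can therefore couple the transmissions on $[-s,0]$ to agree with probability tending to one. In both systems, $A_v(0)$ is dominated by an exponential variable of mean $n/\lambda_s$. Hence the means converge.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}]
Lemma~\ref{lem:static} gives $\Ds(G)=\Omega(aq)$. By Lemmas~\ref{lem:ctmc} and~\ref{lem:basic}(b), it remains to find a periodic schedule with $\sum_v\E[\tau_v(x)]=O(na)$ for all starting times $x$.

Every node other than the root sends to its parent at rate $1/2$. Skeleton leaves and nodes of the binary trees send to each child at rate $1/4$. An inner skeleton node serves one child at a time at rate $1/2$, in slots of length $14$. A slot therefore fails with probability $e^{-7}$. Let $\mathsf S_k$ be a sequence of $D3^k$ slots, one for each child of type $k$. Define blocks by concatenation:
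\begin{align}
\mathsf B_0=\mathsf S_0,\qquad\mathsf B_k=\mathsf B_{k-1}\,\mathsf B_{k-1}\,\mathsf S_k .
\end{align}
The length of $\mathsf B_k$ is $\ell_k=14D(3^{k+1}-2^{k+1})\le42D3^k$. The timetable repeats $\mathsf B_{q-1}$ periodically. Node $u$ follows it with a delay $o_u$. The root has delay zero, and a child $w$ of $u$ of type $k$ has $o_w=o_u+\ell_k$.

From any starting time, a new packet enters the tree and climbs to the root in mean time $O(\log n)$. We wait at most $\ell_{q-1}=O(DH)$ for the root's next period, and call its start time $0$. From this time on, number the copies of each $\mathsf B_k$ in the undelayed timetable by $0,1,\ldots$. Let $\phi(x)$ be the starting time of copy $x$ of $\mathsf B_0$. Then copy $y$ of $\mathsf B_k$ starts at $\phi(2^ky)$.

Suppose that $u$ has the packet by time $o_u+\phi(x)$, and let $w$ be a child of type $k$. Put $y=\lfloor x/2^k\rfloor$. The final part $\mathsf S_k$ of copy $y$ of $\mathsf B_k$ starts no earlier than $\phi(x)$. Thus $u$ can pass the packet to $w$ in each of the copies $y,y+1,\ldots$. If the first success follows $\xi$ failures, then $w$ has the packet by time
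\begin{align}
o_u+\phi(2^k(y+\xi))+\ell_k=o_w+\phi(2^k(y+\xi)).
\end{align}
Different nodes have independent clocks. Along the random descent, the index $x$ therefore follows \eqref{eq:counter}. Let $\sigma(u)$ be the mean time for the packet to travel from the root to $u$. Summing over skeleton leaves and using Lemma~\ref{lem:counter},
\begin{align}
\sum_wP(w)\sigma(w)&\le H\sum_kp_k\ell_k+\ell_{q-1}\big(1+\E\lfloor x_H/2^{q-1}\rfloor\big)\notag\\
&=O(DqH)=O(a).
\end{align}
At most $2nP(w)$ nodes lie below $w$, and each is reached in a further mean time $O(\log n)$. These nodes contribute $O(na)$ in total. A skeleton node $u$ is reached no later than any leaf below it, so $\sigma(u)\le\sqrt n\sum_{w}P(w)\sigma(w)$, where $w$ ranges over the skeleton leaves in the subtree of $u$. The skeleton therefore contributes $O(H\sqrt n\,a)=O(na)$.
\end{IEEEproof}

\section{Effect of One-Way Links}\label{sec:directed}

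In this section, $G$ is directed, and a node may send only along its outgoing arcs. The proof of Theorem~\ref{thm:upper} used edges in both directions. Without this possibility, the conclusion fails by a polynomial factor. We have not tried to optimize the exponent.

\begin{theorem}\label{thm:directed}
For all large $n$, there is a strongly connected directed graph $G$ on $n$ nodes with $\Ds(G)\ge n^{1/201}\,\Dc(G)$.
\end{theorem}

Let $L=\lfloor n^{1/100}\rfloor$ and $\Gamma=(\mathbb Z_{L^3})^2$. A \emph{switch} has nodes $(l,x)$, with $0\le l\le L$ and $x\in\Gamma$. For $l<L$ and $1\le k\le L$, it has an arc of direction $k$ from $(l,x)$ to $(l+1,x+(k,k^2))$. Node $(0,x)$ is \emph{input} $x$. \emph{Line} $(x,k)$ starts there and takes $L$ steps in direction $k$. The $L^7$ lines partition the arcs.

A line is the only path in the switch between its endpoints. Indeed, the directions $k_i$ of any such path satisfy $\sum k_i=Lk$ and $\sum k_i^2=Lk^2$ modulo $L^3$. All these numbers lie in $[1,L^3]$, so both identities hold in $\mathbb Z$, and $\sum(k_i-k)^2=0$. This use of convexity to force unique paths follows Hesse \cite{hesse}.

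A node needs only some fresh packet, so unique paths are not enough. We also wire the inputs so that routes which leave a line draw on very few nodes. Let $d=\lceil56\log L\rceil$. Then $2^d\le L^{39}$ and $2^{d/4}\ge L^7$. A greedy choice and Hoeffding's inequality give at least $e^{d/8}\ge|\Gamma|$ binary words of length $d$ with pairwise distances at least $d/4$. Encoding each bit by one of two positions, we obtain $d$-element sets $S_x\subset\{1,\ldots,2d\}$, for $x\in\Gamma$, with
\begin{align}\label{eq:code}
|S_x\cap S_{x'}|\le3d/4\quad\text{for }x\ne x'.
\end{align}

The graph $G$ has the following parts. All trees in this list are balanced binary trees directed away from their roots.
\begin{itemize}
\item There are $2^d$ \emph{groups}, indexed by $\{0,1\}^d$. Each is a tree on $\lfloor n/(L2^d)\rfloor$ nodes, with an additional arc from each non-root node to its root.
\item There is a switch for each $y\in\{0,1\}^{2d}$. Its input $x$ belongs to the group indexed by the restriction $y|_{S_x}$. A \emph{distribution tree} leads from the root of each group to all inputs that belong to it.
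\item There is an \emph{audience} for each triple $(x,k,\eta)$, where $\eta$ assigns bits to the coordinates outside $S_x$. It is a tree. Its root receives an arc from the end of line $(x,k)$ in each of the $2^d$ switches $y$ that agree with $\eta$.
\item Every audience node has an arc to the start of a single \emph{return path} with $L^2$ arcs. A tree leads from the end of this path to the roots of all groups.
\end{itemize}
Only $O(L^{85})$ nodes lie outside the groups and audiences. We bring the total to $n$ by making the audiences as equal in size as possible. They contain a fraction $1-O(1/L)$ of the nodes, and each has $O(n/L^7)$ nodes. The graph is strongly connected through the return path.

\begin{lemma}\label{lem:dirdyn}
$\Dc(G)=O(L\log L)$.
\end{lemma}

\begin{IEEEproof}
Use slots of length $\log L$. In slot $j$, a switch node in layer $l<L$ sends at rate $1$ in the direction $k\equiv j-l\pmod L$. All other nodes split their rate equally among their outgoing arcs. Their out-degree is $L$ in the last layer of a switch, and at most $4$ elsewhere.

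After an initial wait of $O(L)$ slots, a packet advances along a given line by one layer per slot. A step fails with probability $1/L$, and a failure costs $L$ slots. Thus any given line is crossed in mean time $O(L\log L)$.

Fix an audience $(x,k,\eta)$. The source reaches some group in mean time $O(L)$. Exactly one switch $y$ agrees with $\eta$ and has its input $x$ in that group. The packet reaches this input, crosses line $(x,k)$, and reaches any given node of the audience in total mean time $O(L\log L)$. Through the return path, it reaches any given node of $G$ in mean time $O(L^2)$. Nodes outside the audiences form a fraction $O(1/L)$. Lemmas~\ref{lem:basic}(b) and~\ref{lem:ctmc} complete the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:dirstat}
$\Ds(G)=\Omega(L^{3/2})$.
\end{lemma}

\begin{IEEEproof}
Fix static rates, and let $M=L^{3/2}/(4\sqrt{\lambda_s})$. Consider a line whose rates sum to $R$. If its length is at most $M$, then at least $L/2$ of its arcs have length at most $2M/L$. The expected number of such arcs is at most $2MR/L$, so this has probability at most $4MR/L^2$. The arcs of a switch have total rate at most $L^7$. Hence the average of $R$ over its lines is at most $1$.

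Let $v$ be in audience $(x,k,\eta)$. A path of length at most $M$ from the source to $v$ is of one of four kinds.
\begin{enumerate}
\item Its first link enters the audience of $v$, or a node outside all groups and audiences. Such a path exists with probability $O(M/L^7)$.
\item It crosses the whole return path, as it must if its first link enters another audience. All rates are at most $1$, so this has probability at most $M/L^2$.
\item Its first link enters a group, and it crosses a single switch from an input $x'\ne x$. The switch agrees with $\eta$. By \eqref{eq:code}, at most $L^62^{3d/4}\le2^d/L$ groups are possible. They contain at most $n/L^2$ nodes, so the probability is at most $\lambda_sM/L^2$.
\item Its first link enters a group, and it crosses a single switch from input $x$. It must then follow line $(x,k)$. For a given switch, independence bounds the probability by $\frac{\lambda_sM}{L2^d}\cdot\frac{4MR}{L^2}$.
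\end{enumerate}
The first three probabilities are $o(1)$. Every line of every switch is joined to exactly one audience. Summing the fourth bound over the $2^d$ switches and averaging over the audiences therefore gives at most $4\lambda_sM^2/L^3=1/4$. Hence the average of $\Prob[Y_v>M]$ over all nodes is at least $3/4-o(1)$. The lemma follows from \eqref{eq:fpp}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:directed}]
By Lemmas~\ref{lem:dirdyn} and~\ref{lem:dirstat}, $\Ds(G)/\Dc(G)=\Omega(\sqrt L/\log L)$. This exceeds $n^{1/201}$ for large $n$.
\end{IEEEproof}

\section{Conclusion}

We found the order of the largest gain in average version age that time-varying topologies can give over the best static network on an undirected graph, under per-node rate budgets. At age $a$, it is $\log(2+\log n/\log a)$. In the worst case over graphs, a controller that sees every age gains no more, in order, than a CTMC that sees none. Thus, time variation never changes the exponent of the optimal age when links are two-way, whereas it can do so with one-way links. Our bounds concern the average over the nodes, and we have not given an efficient way to compute the best static rates. It remains open to find the gain for the worst node and the largest possible exponent of the gain on directed graphs.

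\end{document}
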